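# The Price of a Common Seed in Stable Maximum Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity of a randomized algorithm can be measured by the earth mover's distance between its output distributions on adjacent inputs, or by the expected distance between two runs that share a random seed. We determine the cost of passing from the first guarantee to the second for maximum coverage with $k$ sets, where adjacent instances differ in the incidences of one element. If running time is unrestricted, any algorithm can be given a common-seed guarantee at twice its sensitivity while keeping a $1-1/e$ fraction of its expected coverage on every instance.

Our main result is that this fraction is optimal. For all $\varepsilon,\delta>0$ and infinitely many $k$, we construct a family of instances with at most $k^{1+\delta}$ sets and elements. An algorithm with earth mover's sensitivity at most $1$ solves the family exactly, but every $(1-1/e+\varepsilon)$-approximation on it has common-seed sensitivity at least $k^{1-\delta}$. The bound is unconditional and nearly matches the trivial bound $2k$. For binary constraint satisfaction, we show that keeping any constant fraction of the value can force a similar jump. The proof applies a Bell inequality to a network of nonlocal boxes.

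## 1 Introduction

In maximum coverage, we choose $k$ sets from a collection so as to cover as many elements as possible. The chosen sets are often decisions that are costly to revise, such as facilities or recommendations, while the elements are records that change regularly. A stable algorithm revises few decisions when one record changes.

For randomized algorithms, this requirement has two standard meanings. Varma and Yoshida [2023] ask that the output distributions on adjacent instances be close in earth mover's distance. Each pair of instances may then use its own coupling. Haris, Spaeh, Varma and Yoshida [HSVY], who introduced stable maximum coverage, ask that two runs with the same seed give close outputs. One coupling must then serve all instances at once. This stronger guarantee is the one needed when the algorithm is rerun from scratch, or run on separate machines.

The algorithm of [HSVY] obtains a common seed by computing stable marginals and applying correlated rounding, which loses a factor $1-1/e$. The same recipe applies to the marginals of any stable algorithm. We ask whether the loss is a weakness of the recipe or a cost of the seed itself. Hardness of approximation does not answer this question, since the algorithm being converted may already find optimal solutions.

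**Our Results** The loss is a cost of the seed. Suppose we are given an algorithm with earth mover's sensitivity $s$. We want a common-seed algorithm that keeps a fixed fraction $\rho$ of its expected coverage on every instance, with no limit on running time.

- If $\rho\le 1-1/e$, common-seed sensitivity $2s$ always suffices.
- If $1-1/e<\rho\le1$, sensitivity $2ks$ suffices. For every $\delta>0$ and infinitely many $k$, sensitivity $k^{1-\delta}s$ can be necessary.

The upper bounds combine known tools, and the lower bound is the main contribution (Theorem 1). It also gives a class of instances, closed under deleting elements, on which the two definitions lead to different approximation thresholds. With a sensitivity budget between $2k^\delta$ and $k^{1-\delta}$, the class can be solved exactly under the first definition. Under the second, the best ratio on it is within $\varepsilon$ of $1-1/e$. For binary constraint satisfaction, the corresponding threshold drops from $1$ to an arbitrarily small constant (Theorem 3).

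**Our Techniques** A lower bound that holds for every coupling cannot separate the definitions. We instead use the fact that a seed fixes the outputs on four instances simultaneously.

Consider two parties with inputs $h,h'$ who must output shares $g,g'$ with $g+g'=hh'$. Either party can absorb a change in its own input by changing only its own share. A fixed rule cannot let both do so, because $hh'$ is not a function of $h$ plus a function of $h'$. So one party must react to the other.

We iterate this effect on a network, feeding a hash of each party's shares into the next level. Changes can still be repaired locally. Under a fixed seed, however, dependence travels one step further at each level, even if only a small fraction of the network is consistent. A local encoding and Feige's partition gadget then turn the network into a coverage instance of nearly the same size.

### 1.1 Related work and positioning

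**Two notions of sensitivity.** Kumabe and Yoshida [2023] formulate both notions for Lipschitz algorithms, note that the shared-randomness one is stronger, and adapt their algorithms to it individually. The distinction parallels that between weak and strong history independence [Naor and Teague, 2001].

**Sensitivity lower bounds.** Fleming and Yoshida [2024] prove polynomial lower bounds for approximation algorithms. Fleming, Hopkins and Yoshida [2026] extend them to low-soundness Label Cover. Yoshida and Zhang [2026] use locally testable codes to obtain an $\Omega(k)$ bound for near-optimal maximum coverage. All these bounds concern earth mover's distance, so they hold in both models. Ours holds on instances that are easy in the earth mover's model.

**Correlated sampling.** Prescribed marginals on $k$-sets can be realized with a common seed at stretch $O(\log k)$ [Naor et al., 2026], and even at constant stretch [Anari et al., 2026; Cesari and Colomboni, 2026]. Prescribed distributions cannot, because earth mover's distance over the Hamming cube embeds poorly into $L_1$ [Khot and Naor, 2006]. That obstruction does not prevent an algorithm from switching to other distributions of similar value. Our theorem rules this out.

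**Nonlocal boxes and PCPs.** The relation $g+g'=hh'$ is the box of Popescu and Rohrlich [1994]. It was studied over larger fields by Buhrman and Massar [2005] and Bavarian and Shor [2015]. Balliu et al. [2025] iterate nonlocal games on a network to separate distributed models by round complexity. Our encoding follows the composition of Dinur and Harsha [2013]. Its analysis adapts the direct-product arguments of Feige and Kilian [2000] and Impagliazzo et al. [2012]. The final gadget is from Feige [1998].

## 2 Problem Setup

Fix a universe $U$ and integers $1\le k\le m$. An instance $I$ consists of sets $F_1,\dots,F_m\subseteq U$. The *pattern* of an element $u$ is $\{i:u\in F_i\}$. Let
$$f_I(S)=\Big|\bigcup_{i\in S}F_i\Big|,\qquad \mathrm{OPT}_I=\max_{|S|=k}f_I(S).$$
Two instances are *adjacent*, written $I\sim I'$, if they differ in the pattern of one element. *Deleting* an element makes its pattern empty.

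An algorithm $\mathcal A$ maps every instance and seed $\omega$ to a $k$-subset of $[m]$. Its running time is unrestricted. We write $\mathrm{val}_{\mathcal A}(I)=\mathbb E_\omega f_I(\mathcal A(I;\omega))$.

### 2.1 Two Notions of Stability

**Definition 1.** The *seed sensitivity* of $\mathcal A$ is
$$\max_{I\sim I'}\ \mathbb E_\omega|\mathcal A(I;\omega)\triangle\mathcal A(I';\omega)|.$$

**Definition 2.** The *EM sensitivity* of $\mathcal A$ is $\max_{I\sim I'}\min\mathbb E|S\triangle S'|$. The minimum is over all couplings $(S,S')$ of the output distributions on $I$ and $I'$.

Both maxima range over all adjacent instances. We use the same definitions for binary constraint satisfaction problems (CSPs) on a fixed multigraph with fixed domains. There, adjacent instances differ in the relation on one edge, and assignments are compared in Hamming distance.

## 3 End-to-End Construction and Main Result

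**Theorem 1.** *For all $\varepsilon,\delta\in(0,1)$ and infinitely many $k$, there are $m$ and $U$ with $m,|U|\le k^{1+\delta}$, and a family $\mathcal F$ of instances with optimum $|U|$, such that the following holds. Let $\mathcal F^{\downarrow}$ be the closure of $\mathcal F$ under deleting elements.*

1. *An algorithm with EM sensitivity at most $1$ always outputs an optimal solution on $\mathcal F$.*
2. *An algorithm with EM sensitivity at most $k^\delta$ always outputs an optimal solution on $\mathcal F^\downarrow$.*
3. *If $\mathrm{val}_{\mathcal B}(I)\ge(1-1/e+\varepsilon)\mathrm{OPT}_I$ for all $I\in\mathcal F$, then $\mathcal B$ has seed sensitivity at least $k^{1-\delta}$. This is witnessed by an adjacent pair in $\mathcal F^\downarrow$.*

The following conversions, proved in Appendix A, match the theorem.

**Theorem 2.** *Let $\mathcal A$ have EM sensitivity $s$. Some algorithm $\mathcal B$ has seed sensitivity at most $2s$ and satisfies $\mathrm{val}_{\mathcal B}(I)\ge(1-1/e)\mathrm{val}_{\mathcal A}(I)$ for every $I$. Another algorithm has the same output distributions as $\mathcal A$ and seed sensitivity at most $2ks$.*

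Together, the two theorems give the threshold stated in the introduction. The first conversion uses submodularity, and it has no analogue for general constraints.

**Theorem 3.** *For all $\varepsilon,\delta\in(0,1)$ and infinitely many $N$, there is a family of satisfiable binary CSPs on one $N$-vertex multigraph, with domains of size $O_{\varepsilon,\delta}(1)$, such that the following holds. An algorithm with EM sensitivity at most $N^\delta$ satisfies every constraint of every member. Any algorithm that satisfies an expected $\varepsilon$ fraction on every member has seed sensitivity at least $N^{1-\delta}$.*

**Analysis and Proof Strategy** The construction proceeds as follows:
$$\text{network of boxes}\longrightarrow\text{constant-size views}\longrightarrow\text{coverage instance}.$$
Section 4 proves the separation for the network, whose labels are long. Section 5 shows how to read those labels through short views. Section 6 builds the instances. The last two steps enlarge the network by a factor whose exponent does not depend on its depth. Taking the depth large then gives the exponent $1-\delta$.

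## 4 Stage 1: A Network of Nonlocal Boxes

Fix integers $t>L\ge2$ and a number $\beta\in(0,1)$. Throughout, $q$ is a prime that is sufficiently large in terms of all constants.

Set $\zeta=\beta/(2Lt^2)$, $c_0=1$ and $c_{\ell+1}=\zeta c_\ell^2/8$. Starting from $\theta_L=1/2$, choose $\theta_{L-1}\ge\dots\ge\theta_0>0$, all at most $1/2$, so that
$$4\sqrt{\theta_\ell}+\frac{(2\sqrt{\theta_\ell})^{1/4}}{\theta_{\ell+1}^2}\le\frac{\zeta c_\ell^2}{2}\qquad(0\le\ell<L).\tag{1}$$

**Parties and tests.** The set of *parties* is $V=\mathbb F_q^L$, and $n=|V|$. Let
$$D=\{b(1,a,\dots,a^{L-1}):a\in\mathbb F_q,\ b\in\mathbb F_q^*\}.$$
A *test* is a pair $\tau=(u,\Delta)\in V\times D$. Its *members* are the distinct parties $\tau_i=u+i\Delta$ for $i\in[t]$. Member $\tau_i$ sees the test at the *port* $p(\tau,i)=(i,\Delta)$. Let $P=[t]\times D$ be the set of ports. The map $(\tau,i)\mapsto(\tau_i,p(\tau,i))$ is a bijection onto $V\times P$.

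For a uniform test and $i\ne j$, the difference $\tau_j-\tau_i$ is uniform in $D$ and independent of $\tau_i$. Let $\mu_\ell$ be the law of a sum of $\ell$ independent uniform elements of $D$. Any $L$ vectors of $D$ with distinct values of $a$ form a basis. Hence $\mu_L$ is within total variation $O(L^2/q)$ of uniform.

**Transcripts and labels.** We use fields $\mathbb K_0,\dots,\mathbb K_{L-1}$ of characteristic two and constant size, with $|\mathbb K_0|\ge1/\theta_0$. A *transcript* specifies, at each level $0\le\ell<L$, *challenges* $h_i^\ell\in\mathbb K_\ell$ and *shares* $g_{ij}^\ell\in\mathbb K_\ell$ such that
$$g_{ij}^\ell+g_{ji}^\ell=h_i^\ell h_j^\ell\qquad\text{for all distinct }i,j\in[t].\tag{2}$$
Let $Z$ be the set of transcripts. A *label* is a vector $y\in Z^P$. Its *own* entries at port $p=(i,\Delta)$ are the challenges $h_i^\ell$ and the shares $g_{ij}^\ell$, $j\neq i$, of $y_p$.

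The *state* $\sigma^0(y)$ is the own level-$0$ challenge at one fixed port. The state $\sigma^{\ell+1}(y)$ consists of $\sigma^\ell(y)$ and the own level-$\ell$ shares at all ports.

We choose maps $\mathrm{Enc}_\ell$ from level-$\ell$ states to $\mathbb K_\ell^D$ such that distinct states agree on at most a $\theta_0$ fraction of coordinates. The map $\mathrm{Enc}_0$ repeats its argument. For $\ell\ge1$, a state has at most $b_\ell|D|$ bits, where $b_\ell$ depends only on $t$ and the earlier fields. Take $\theta_0\log_2|\mathbb K_\ell|>b_\ell+1$. A random $\mathbb F_2$-linear map then works with positive probability, since the union bound for failure is
$$2^{b_\ell|D|}\,2^{|D|}\,|\mathbb K_\ell|^{-\theta_0|D|}<1.$$

A label $y$ is *valid* if its own level-$\ell$ challenge at $(i,\Delta)$ equals $\mathrm{Enc}_\ell(\sigma^\ell(y))_\Delta$ for all $\ell,i,\Delta$. Validity is decided by a circuit of size $O(|D|^2)\le q^5$.

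An *input* is a vector $x\in\mathbb K_0^V$. A *solution* for $x$ assigns a transcript to every test so that the resulting label of each party $v$ is valid and has $\sigma^0=x_v$.

### 4.1 Local Repair

**Lemma 1.** *Every input has a solution. If $x$ and $x'$ differ only at $w$, there is a bijection between their solutions that changes only the transcripts of tests containing $w$.*

*Proof.* In each equation (2), designate as free a share that belongs to a member other than $w$. Every choice of the free shares extends to exactly one solution. Indeed, the level-$\ell$ states determine the level-$\ell$ challenges, and (2) then determines the remaining shares and the next states.

Match the solutions for $x$ and $x'$ that have the same free shares. By induction on the level, every $v\ne w$ has the same states in both. This is because each share of $v$ is either free or determined by an equation that does not involve $w$. Tests that avoid $w$ therefore keep their transcripts. ∎

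### 4.2 Sensitivity Under a Fixed Seed

We need a Bell inequality that tolerates a small success probability and a weak dependence on the other party's input.

**Lemma 2.** *Let $a,a'$ be uniform in one finite set and $b,b'$ uniform in another, all independent. Let $H,G,H',G'$ be functions of $(a,b)$ with values in a field. Suppose every point $(a,b)$ of a set $E$ satisfies:*

1. *$G+G'=HH'$.*
2. *Resampling $a$ preserves $H$ with probability at most $\eta$. Resampling $b$ preserves $H'$ with probability at most $\eta$.*
3. *Resampling $b$ preserves $(H,G)$ with probability at least $\theta$. Resampling $a$ preserves $(H',G')$ with probability at least $\theta$.*

*Then $\Pr[E]\le(2\eta)^{1/4}/\theta^2$.*

*Proof.* For each $a$, at most $1/\theta$ values of $(H,G)$ have probability at least $\theta$ over $b$. Number these values. Do the same for $(H',G')$ and each $b$. Every point of $E$ receives a pair of numbers, and some pair is shared by a subset $E'$ with $\Pr[E']\ge\theta^2\Pr[E]$.

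On $E'$, the pair $(H,G)$ depends only on $a$, and $(H',G')$ depends only on $b$. By two applications of Cauchy–Schwarz, all four points of $\{a,a'\}\times\{b,b'\}$ lie in $E'$ with probability at least $\Pr[E']^4$. When they do, the alternating sum of the four equations gives
$$\big(H(a,b)-H(a',b)\big)\big(H'(a,b)-H'(a,b')\big)=0.$$
By condition 2, the probability that $(a,b)\in E$ and this product vanishes is at most $2\eta$. Hence $\Pr[E']^4\le2\eta$. ∎

Write $x^w$ for $x$ with coordinate $w$ resampled uniformly.

**Theorem 4.** *For each party $v$ and input $x$, let $Y_v(x)$ be a valid label with $\sigma^0=x_v$, possibly depending on a seed. Say that $\tau_i$ reports the transcript $Y_{\tau_i}(x)_{p(\tau,i)}$. Suppose that, with probability at least $\beta$ over the seed and uniform $x,\tau$, some $L+1$ members of $\tau$ report the same transcript. Then, for independent uniform $v,w\in V$,*
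$$\Pr[Y_v(x)\ne Y_v(x^w)]\ge c:=\frac{\beta c_L}{8t}.$$

*Proof.* The following notions depend on $x$ and the seed. Say that $w$ *moves $v$ at level $\ell$* if resampling $x_w$ preserves $\sigma^\ell(Y_v)$ with probability at most $\theta_\ell$. Call $v$ *$\ell$-active* if $v+\xi$ moves $v$ at level $\ell$ with probability at least $c_\ell$ over $\xi\sim\mu_\ell$. Every party is $0$-active, since $|\mathbb K_0|\ge1/\theta_0$.

Fix $\ell<L$ and $i\ne j$, and write $v=\tau_i$ and $v'=\tau_j$. Let $B$ be the event that $v$ and $v'$ report the same transcript, both are $\ell$-active, and neither is $(\ell+1)$-active. We claim that $\Pr[B]\le\zeta$.

Draw $w=v+\xi$ and $w'=v'+\xi'$ with independent $\xi,\xi'\sim\mu_\ell$. With probability at least $c_\ell^2\Pr[B]$, the event $B$ holds, $w$ moves $v$ at level $\ell$, and $w'$ moves $v'$ at level $\ell$. Remove three kinds of outcomes from this event.

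- *Those with $w=w'$.* They have probability at most $1/|D|$.
- *Those in which $w'$ moves $v$, or $w$ moves $v'$, at level $\ell+1$.* Given the seed, $x$ and $v$, the difference $w'-v$ has law $\mu_{\ell+1}$. So the probability that $v$ is not $(\ell+1)$-active and $w'$ moves it is at most $c_{\ell+1}$. By symmetry, these outcomes have total probability at most $2c_{\ell+1}$.
- *Those in which resampling $x_w$ preserves the own level-$\ell$ challenge of $v$ at $p(\tau,i)$ with probability above $\sqrt{\theta_\ell}$, and the symmetric outcomes for $w',v'$.* Given the seed, $x$, $v$ and $w$, the direction of $\tau$ is uniform. If $w$ moves $v$ at level $\ell$, the preservation probability therefore has mean at most $\theta_\ell+\theta_0\le2\theta_\ell$. By Markov's inequality, these outcomes have total probability at most $4\sqrt{\theta_\ell}$.

Now condition on the seed, on $\tau,w,w'$ with $w\ne w'$, and on all inputs except $a=x_w$ and $b=x_{w'}$. Let $H,G$ be the entries $h_i^\ell,g_{ij}^\ell$ reported by $v$. Let $H',G'$ be the entries $h_j^\ell,g_{ji}^\ell$ reported by $v'$. By validity, each pair is determined by the level-$(\ell+1)$ state of its party. The remaining outcomes thus satisfy Lemma 2 with $\eta=\sqrt{\theta_\ell}$ and $\theta=\theta_{\ell+1}$. Using (1),
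$$c_\ell^2\Pr[B]\le\frac1{|D|}+2c_{\ell+1}+\frac{\zeta c_\ell^2}{2}\le\zeta c_\ell^2.$$
This proves the claim.

There are at most $Lt^2$ choices of $(\ell,i,j)$. So with probability at least $\beta/2$, some $L+1$ members agree and none of the events $B$ occurs. One of these members must be $L$-active. Otherwise, each would be $\ell$-active but not $(\ell+1)$-active for some $\ell<L$, and two would share the same $\ell$.

A uniform party $v$ is therefore $L$-active with probability at least $\beta/(2t)$. Resampling the input of $v+\xi$, with $\xi\sim\mu_L$, changes $Y_v$ with probability at least $\beta c_L/(4t)$. Replacing $\mu_L$ by the uniform distribution costs only $O(L^2/q)$. ∎

## 5 Stage 2: Reading Labels Through Constant-Size Views

Using one set per label would require exponentially many sets. We avoid this with the following published result.

**Theorem 5 (Assignment testers [Dinur, 2007]; see also [Ben-Sasson et al., 2006]).** *There are absolute constants $\kappa>0$ and $C_0$, and a finite alphabet $\Sigma$, with the following property. Every satisfiable Boolean circuit of size $S\ge2$ has a list of at most $S^{C_0}$ two-variable constraints on its inputs and on auxiliary $\Sigma$-valued variables. Every accepted input extends to an assignment satisfying all constraints. Every extension of an input at relative distance $\eta$ from the accepted inputs violates at least a $\kappa\eta$ fraction.*

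Encode $Z$ by a constant-length binary code of relative distance at least $1/2$. Apply Theorem 5 to the circuit that accepts the encodings of valid labels. Whenever a constraint reads an input bit, let it read the whole transcript containing that bit.

This gives a variable set $J\supseteq P$, with all domains contained in an alphabet $\Gamma$ of constant size. Each valid label $y$ has a satisfying extension $\widehat y$, which we fix. An assignment violating at most an $\eta$ fraction of constraints agrees with some valid label on all but a $2\eta/\kappa$ fraction of ports.

We use the following objects, with integers $M$ and $T$ to be chosen.

- A *check* consists of a constraint and a port. It lists three variables: the two in the constraint, and the port. There are at most $q^{C_1}$ checks, for an absolute constant $C_1$.
- A *window* $X$ is a sequence of $M$ checks. It has $3M$ *slots*, and $X(s)$ denotes the variable in slot $s$.
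- A *view* $\lambda$ of $(p,X)$ consists of a transcript $z$ and a value $\lambda_s$ in the domain of $X(s)$ for each slot. These values must satisfy the constraint of each check.
- A *probe* $\pi$ consists of slots $s_1,\dots,s_{T-1}$, with repetition allowed, and a permutation of $[T]$. Applying the permutation to $(p,X(s_1),\dots,X(s_{T-1}))$ gives the *question* $Q(p,X,\pi)$. Applying it to $(z,\lambda_{s_1},\dots,\lambda_{s_{T-1}})$ gives the *answer* $\lambda|_\pi$.

A *table* $R$ is a randomized map from $J^T$ to $\Gamma^T\cup\{\bot\}$. The *agreement* of a view $\lambda$ with $R$ is $\Pr[R(Q(p,X,\pi))=\lambda|_\pi]$, taken over a uniform probe and the randomness of $R$.

**Lemma 3.** *For every $\gamma\in(0,1)$, there are $T,M,\Lambda$ depending only on $\gamma$ such that every table $R$ has a distribution $\mathcal D_R$ on valid labels with the following property. For all but a $\gamma$ fraction of pairs $(p,X)$, every view of $(p,X)$ with transcript $z$ and agreement at least $\gamma$ satisfies*
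$$\Pr_{y\sim\mathcal D_R}[y_p=z]\ge1/\Lambda.$$

*Proof.* See Appendix B. ∎

We call the excluded pairs *exceptional*. It is essential below that $T,M,\Lambda$ do not depend on the network or on $\Gamma$.

## 6 Putting it All Together: The Cost of the Seed

Given $\gamma$, take $T,M,\Lambda$ from Lemma 3. For a depth $L$ to be fixed below, build the network with
$$t=\lceil(L+1)/\gamma\rceil,\qquad \beta=\gamma\Lambda^{-L-1}.$$

### 6.1 Nodes, Links and Hubs

A *node* is a pair $(\tau,X)$ of a test and a window. A *choice* at this node consists of views $\lambda^1,\dots,\lambda^t$ with one common transcript $z$, where $\lambda^i$ is a view of $(p(\tau,i),X)$. Each node has $O(1)$ choices.

A *link* at this node is a tuple $d=(\tau,X,i,\pi)$, where $i\in[t]$ and $\pi$ is a probe. Its *hub* is $(\tau_i,Q(p(\tau,i),X,\pi))$. The link and its hub *belong to* the party $\tau_i$. All nodes have the same number of links.

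A choice gives the answer $\lambda^i|_\pi$ on $d$. It is *truthful* on $d$ for input $x$ if the entry $h_i^0$ of $z$ equals $x_{\tau_i}$.

A network solution with labels $(y_v)$ induces one choice per node: read $\lambda^i$ from $\widehat y_{\tau_i}$. These choices are truthful, and all links with the same hub receive the same answer. The bijection of Lemma 1 changes at most $t|P|$ labels. It therefore changes the induced set of choices by a symmetric difference of at most
$$W:=2t|P|^2\cdot(\text{number of windows}).$$

A *selection* is any set of (node, choice) pairs. Its *score* for $x$ is defined as follows. Draw a uniform link $d_1$, and then a uniform link $d_2$ with the same hub. Independently draw a uniform selected choice at each of the two nodes. The score is the probability that both choices exist, their answers coincide, and the first is truthful on $d_1$.

**Lemma 4.** *Let $S(x;\omega)$ be selections whose expected score, over the seed and a uniform $x$, is at least $4\gamma$. Then, for a uniform party $w$,*
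$$\mathbb E\,|S(x;\omega)\triangle S(x^w;\omega)|\ge(cn-1)/t.$$

*Proof.* Given a selection, define a table $R_v$ for each party $v$. On question $Q$, it draws a uniform link with hub $(v,Q)$ and a uniform selected choice at that link's node. It returns the choice's answer on the link, or $\bot$ if a draw is impossible. The table depends only on choices at nodes whose tests contain $v$.

Extend the seed by an independent uniform real number for each party. Use this number to sample $Y_v(x)$ from $\mathcal D_{R_v}$. If the sample has $\sigma^0\ne x_v$, replace it by a fixed valid label with $\sigma^0=x_v$.

Draw a uniform node $(\tau,X)$ and a uniform selected choice there, with transcript $z$. Call $i\in[t]$ *decodable* if the choice exists and:

- the entry $h_i^0$ of $z$ equals $x_{\tau_i}$;
- $\lambda^i$ has agreement at least $\gamma$ with $R_{\tau_i}$;
- $(p(\tau,i),X)$ is not exceptional for $R_{\tau_i}$.

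The score is the expectation of the agreement times the indicator of the first condition. Hence a uniform $i$ is decodable with probability at least $4\gamma-\gamma-\gamma=2\gamma$. With probability at least $\gamma$, at least $\gamma t\ge L+1$ positions are therefore decodable.

For each decodable $i$, the sample of $\tau_i$ has $z$ at port $p(\tau,i)$ with probability at least $1/\Lambda$. Such a sample has $\sigma^0=x_{\tau_i}$ by validity, so it is not replaced. The samples of distinct members are independent. Thus $L+1$ members report $z$ with probability at least $\beta$.

By Theorem 4, resampling $x_w$ changes at least $cn$ labels in expectation. A label $Y_v$ with $v\ne w$ changes only if the selection changes at a node whose test contains $v$. Each test has $t$ members, which gives the bound. ∎

### 6.2 The Coverage Instances

Fix $K\ge2$ with $(1-1/K)^K\ge1/e-\varepsilon/4$, and set
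$$K'=\lceil4K/\varepsilon\rceil,\qquad \gamma=\frac{\varepsilon}{16K^2K'^2}.$$
The available sets are indexed by the (node, choice) pairs. The budget $k$ is the number of nodes.

A random *type* $u=(d_1,\dots,d_K,\chi)$ is drawn as follows. The link $d_1$ is uniform. The links $d_2,\dots,d_K$ are independent and uniform among those with the same hub. The map $\chi:\Gamma^T\to[K]$ is uniform. The type belongs to the party of its hub, and this party is uniformly distributed.

In the instance $I(x)$, a set contains the elements of type $u$ exactly when, for some $r\in[K]$,

- the link $d_r$ is at the set's node;
- the set's choice is truthful on $d_r$;
- its answer $\alpha$ on $d_r$ satisfies $\chi(\alpha)=r$.

We have $|P|\le q^3$, and there are at most $q^{C_1M}$ windows. So there is an integer $C$, **depending only on $\varepsilon$**, such that $W$ and the numbers of links and types belonging to one party are all at most $q^{C-1}$. The values of $L$, $t$ and $|\Gamma|$ affect only how large $q$ must be. Now fix $L\ge(2C+4)/\delta$.

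For each party $v$, form a block $U_v$ containing $\lceil q^C\Pr[u\mid v]\rceil$ elements of each type $u$ that belongs to $v$. By symmetry, all blocks have the same size, which lies between $q^C$ and $2q^C$. Let $U=\bigcup_vU_v$. The type of a uniform element is within total variation $1/q$ of a random type.

Let $\mathcal F=\{I(x):x\in\mathbb K_0^V\}$. We have
$$q^L\le k\le q^{L+C},\qquad m\le qk,\qquad |U|\le2q^{L+C},\qquad q^{2C+4}\le k^\delta.\tag{3}$$
In particular, $m,|U|\le k^{1+\delta}$.

### 6.3 Proof of Theorem 1

**Parts 1 and 2.** Consider the choices induced by a solution for an input $\widehat x$ with $\widehat x_v=x_v$. They cover all of $U_v$ in $I(x)$. Indeed, the $K$ links of an element receive the same answer $\alpha$, and the set at the node of $d_{\chi(\alpha)}$ covers the element. In particular, $\mathrm{OPT}_{I(x)}=|U|$.

The pattern of an element of $U_v$ in $I(x)$ depends only on $x_v$. It also determines $x_v$, because it is nonempty and each set in it records that value. In an arbitrary instance, say that an element of $U_v$ *names* a value if it has the pattern corresponding to that value.

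> **Algorithm $\mathcal A_r$.** For each party $v$, list the values named by elements of $U_v$, with multiplicity. If the list has fewer than $r$ entries, pad it with zeros to length $r$. Independently for each $v$, draw $\widehat x_v$ uniformly from its list. Output the choices induced by a uniformly random solution for $\widehat x$.

Changing one element changes the law of one $\widehat x_v$ by at most $1/r$ in total variation. When the two draws differ, couple the solutions by Lemma 1. This shows that $\mathcal A_r$ has EM sensitivity at most $W/r$ over all instances.

For $r=q^C$, the sensitivity is at most $1$, and $\widehat x=x$ on $I(x)$. For $r=1$, it is at most $W\le k^\delta$. On any instance obtained from $I(x)$ by deletions, $\mathcal A_1$ has $\widehat x_v=x_v$ for every block with an undeleted element. It therefore covers all undeleted elements.

**Part 3.** Fix $x$ and a seed, and let $S$ be the output of $\mathcal B$ on $I(x)$. For a link $d$, let $n(d)$ be the number of selected choices at its node. Since $|S|=k$, a uniform link has $\mathbb E\,n(d)=1$. Let $A(d)$ be the set of answers on $d$ given by selected choices that are truthful on $d$. Then $|A(d)|\le n(d)$.

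Draw a random type. If $A(d_1),\dots,A(d_K)$ are pairwise disjoint, the probability over $\chi$ that the type is uncovered is
$$(1-1/K)^{\sum_r|A(d_r)|}\ge(1-1/K)^{\sum_rn(d_r)}.$$
Each $d_r$ is uniform. By Jensen's inequality, the right side has unconditional expectation at least $(1-1/K)^K$. Define
$$\rho=\Pr\big[n(d_1)\le K',\ n(d_2)\le K',\ A(d_1)\cap A(d_2)\ne\varnothing\big].$$
Disjointness fails with probability at most $K/K'+K^2\rho$. Thus
$$\Pr[\text{uncovered}]\ge(1-1/K)^K-K/K'-K^2\rho\ge1/e-\varepsilon/2-K^2\rho.$$
Averaged over $x$ and the seed, the left side is at most $1/e-\varepsilon+1/q$. Hence $\mathbb E\rho\ge\varepsilon/(4K^2)$. The score of $S$ is at least $\rho/K'^2$, so its expectation is at least $4\gamma$.

By Lemma 4, there are inputs $x,x'$ differing at one party $w$ such that
$$\mathbb E_\omega|\mathcal B(I(x);\omega)\triangle\mathcal B(I(x');\omega)|\ge(cn-1)/t.$$
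Join these instances inside $\mathcal F^\downarrow$ by deleting the elements of $U_w$ one at a time and then restoring them with their new patterns. This takes at most $4q^C$ steps. By the triangle inequality and (3), one step has expected symmetric difference at least
$$\frac{cn-1}{4tq^C}\ge q^{L-C-1}\ge k^{1-\delta}.\qquad∎$$

### 6.4 Proof of Theorem 3

Use Section 6.1 with $\gamma=\varepsilon^2/4$. Choose $C$ so that $W$ and the number of links per party are at most $q^{C-1}$, and take $L\ge(2C+4)/\delta$.

The vertices are the nodes and the hubs, so $q^L\le N\le q^{L+C}$. A node takes a choice as its value, and a hub takes a value in $\Gamma^T$. Each link is an edge. Its relation requires the choice to be truthful and its answer to equal the hub's value.

The relation on a link belonging to $v$ depends only on $x_v$ and determines it. Read $\widehat x_v$ from one fixed such link, using zero if its relation is not of this form. Output the assignment induced by a uniform solution for $\widehat x$. This satisfies every member of the family. By Lemma 1, its EM sensitivity is at most $W+t|P|q^{C-1}\le N^\delta$.

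Conversely, suppose an algorithm satisfies an expected $\varepsilon$ fraction of links. Two satisfied links at one hub give the same truthful answer. By Jensen's inequality, the node values thus have expected score at least $\varepsilon^2=4\gamma$. By Lemma 4, changing some input $x_w$ changes at least $(cn-1)/(2t)$ node values in expectation. It changes at most $q^C$ relations, so the seed sensitivity is at least $q^{L-C-1}\ge N^{1-\delta}$. ∎

## 7 Limitations

The separation concerns specially constructed families and conversions that preserve value on each instance. It does not show that the two models have different worst-case ratios over all coverage instances. The constants are very large, and a factor $k^{\delta}$ remains between the lower and upper bounds. The first conversion in Theorem 2 uses exact marginals, so it is efficient only when these can be computed.

## 8 Conclusion

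For maximum coverage, a common seed costs at most a factor of two in sensitivity if a $1-1/e$ fraction of the value suffices. Keeping any larger constant fraction can cost a factor of nearly $k$. Passing to marginals and rounding them, as in [HSVY], therefore achieves the best fraction available to any general conversion. It remains open whether a comparable gap occurs for classical polynomial-time problems such as matching.

## A Proof of Theorem 2

We use correlated sampling [Kleinberg and Tardos, 2002]. One seed can sample from all distributions on a finite set so that any two samples differ with probability at most twice the total variation distance between their distributions.

Let $p_I(i)=\Pr[i\in\mathcal A(I)]$. For adjacent instances, $\|p_I-p_{I'}\|_1\le s$. Algorithm $\mathcal B$ draws $k$ correlated samples from $p_I/k$, using independent seeds. It pads their union to size $k$ with the smallest unused indices.

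Each sample differs between $I$ and $I'$ with probability at most $s/k$. Changing one sample changes the output by at most one swap, because both outputs contain the other samples padded to size $k-1$. The seed sensitivity is therefore at most $2s$.

For the value, we use the standard correlation-gap argument (cf. [Calinescu et al., 2011]). For any fixed set $S$, submodularity and monotonicity give
$$\sum_ip_I(i)\big(f_I(S\cup\{i\})-f_I(S)\big)\ge\mathrm{val}_{\mathcal A}(I)-f_I(S).$$
Each sample thus closes at least a $1/k$ fraction of the expected remaining gap. After $k$ samples, the expected value is at least $(1-(1-1/k)^k)\mathrm{val}_{\mathcal A}(I)\ge(1-1/e)\mathrm{val}_{\mathcal A}(I)$. This argument applies to every nonnegative monotone submodular objective.

For the second claim, distinct $k$-sets have symmetric difference at least $2$. So the output distributions on adjacent instances are within total variation $s/2$. Correlated samples from them differ with probability at most $s$, and then by at most $2k$ indices. ∎

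## B Proof of Lemma 3

Let $\nu$ be the law of a uniformly chosen variable of a uniform check. The uniform distribution on ports has density at most $3$ with respect to $\nu$. We use two elementary facts.

**(F1)** If $F$ is a symmetric $[0,1]$-valued function of $b$ i.i.d. variables, its conditional expectation given one variable has variance at most $\mathbb E[F]/b$. This holds because the $b$ centered conditional expectations are orthogonal.

**(F2)** The variables in $b$ independent uniform slots of a uniform window have joint law within total variation $b^2/M$ of $\nu^b$. Indeed, they have law $\nu^b$ when the slots lie in distinct checks.

Replace $R$ by the table that randomly permutes its question, queries $R$, and undoes the permutation. Agreements are unchanged. The new table commutes with permutations in distribution, so we may ignore the permutation in a probe.

Set $N=4/\gamma$ and $\xi=\kappa\gamma^2/(640N)$. We choose integers $r$, $T$, $M$ in this order, each sufficiently large in terms of $\gamma$ and the previous ones.

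**The decoder.** For $B\in J^b$ and $\alpha\in\Gamma^b$, extend $B$ by $T-b$ independent samples from $\nu$. Let $\phi(B,\alpha)$ be the probability that the answer of $R$ begins with $\alpha$. Call $\alpha$ *popular* for $B$ if $\phi(B,\alpha)\ge\gamma/4$. Each $B$ has at most $N$ popular answers.

For $A\in J^r$, call $j\in J$ *ambiguous* if two popular answers for $(A,j)$ differ only in the last entry. In any tuple of length $r+1$, at most $N^2$ coordinates can be the sole difference between two popular answers. By symmetry,
$$\Pr_{A\sim\nu^r,\ j\sim\nu}[j\text{ is ambiguous for }A]\le\frac{N^2}{r+1}.\tag{4}$$

For $\alpha$ popular for $A$, define an assignment $G_{A,\alpha}$ as follows. At $j$, it takes the value $b$ in the domain of $j$ for which $(\alpha,b)$ is popular for $(A,j)$, if there is exactly one such value. Otherwise it takes a fixed value. Let $y^{A,\alpha}$ be a valid label nearest to $G_{A,\alpha}$ on the ports.

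The distribution $\mathcal D_R$ draws $A\sim\nu^r$ and a uniform popular $\alpha$, and outputs $y^{A,\alpha}$. If there is no popular answer, it outputs a fixed valid label.

**Windows represent the table.** Draw a uniform port $p$, a uniform window $X$, and independent uniform slots $\mathbf s=(s_1,\dots,s_r)$ and $s$. Put $A=X(\mathbf s)$. Let $B$ be one of the three prefixes $A$, $(A,p)$ and $(A,X(s))$.

Define $\widehat\phi(B,\alpha)$ like $\phi(B,\alpha)$, but with a different completion. Append $p$, except in the case $B=(A,p)$, and fill the remaining coordinates from independent uniform slots of $X$. We claim that
$$\mathbb E\sum_\alpha\big(\widehat\phi(B,\alpha)-\phi(B,\alpha)\big)^2\le\frac3{T-r-1}+O(T^2/M).\tag{5}$$

Expand the square. Each term is a collision probability involving at most $2T$ random slots. By (F2), replacing these slots by independent samples from $\nu$ changes the expression by $O(T^2/M)$. For $B=(A,p)$, the resulting difference is zero. In the other cases, it is the effect of conditioning one free coordinate to equal $p$. Apply (F1), sum over $\alpha$, and use the density bound for $p$. This gives (5).

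**Typical triples.** Call $(p,X,\mathbf s)$ *typical* if all of the following hold.

1. We have $|\widehat\phi(B,\alpha)-\phi(B,\alpha)|\le\gamma/8$ for all $\alpha$ when $B=A$, when $B=(A,p)$, and when $B=(A,X(s))$ for all but a $\xi$ fraction of slots $s$.
2. The port $p$ is unambiguous for $A$, and so is $X(s)$ for all but a $\xi$ fraction of slots.
3. For each popular $\alpha$, the fraction of all constraints violated by $G_{A,\alpha}$ exceeds the fraction violated in $X$ by at most $\xi$.
4. For each popular $\alpha$ such that $G_{A,\alpha}$ violates at most a $10\xi$ fraction of constraints, $G_{A,\alpha}(p)=y_p^{A,\alpha}$.

Conditions 1 and 2 fail with arbitrarily small probability, by (4), (5), (F2) and Markov's inequality. For condition 3, fix $\mathbf s$ and the at most $r$ checks it touches. The other checks remain independent and uniform, and there are at most $N$ popular answers. Chebyshev's inequality makes the failure probability arbitrarily small for large $M$. Since $p$ is independent of $A$, condition 4 fails with probability at most $20N\xi/\kappa=\gamma^2/32$.

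So a triple is atypical with probability at most $\gamma^2/16$. For all but a $\gamma/2$ fraction of pairs $(p,X)$, at most a $\gamma/8$ fraction of tuples $\mathbf s$ are then atypical. Fix such a pair, and a view $\lambda$ with transcript $z$ and agreement at least $\gamma$.

**Decoding the view.** Let $\psi(\mathbf s)$ be the agreement conditioned on the first $r$ slots of the probe being $\mathbf s$. Define $\psi(\mathbf s,s)$ similarly. At least a $\gamma/2$ fraction of tuples have $\psi(\mathbf s)\ge\gamma/2$, so at least a $\gamma/4$ fraction also are typical. Fix one of these, and let $\alpha=(\lambda_{s_1},\dots,\lambda_{s_r})$.

By (F1) and Chebyshev's inequality, for large $T$ we have $\psi(\mathbf s,s)\ge3\gamma/8$ for all but a $\xi$ fraction of slots. Agreement on a whole question implies agreement on a prefix. Hence
$$\widehat\phi(A,\alpha)\ge\psi(\mathbf s),\qquad \widehat\phi((A,p),(\alpha,z))\ge\psi(\mathbf s),\qquad \widehat\phi((A,X(s)),(\alpha,\lambda_s))\ge\psi(\mathbf s,s).$$

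Conditions 1 and 2 now show that $\alpha$ is popular, that $G_{A,\alpha}(p)=z$, and that $G_{A,\alpha}(X(s))=\lambda_s$ on all but a $3\xi$ fraction of slots. Thus $G_{A,\alpha}$ violates at most a $9\xi$ fraction of the checks in $X$. Conditions 3 and 4 give $y_p^{A,\alpha}=z$.

**Removing the window.** Let $\mathcal Y(A,p)=\{y_p^{A,\alpha}:\alpha\text{ popular for }A\}$, a set of size at most $N$. Define
$$w(p,z)=\Pr_{A\sim\nu^r}[z\in\mathcal Y(A,p)],\qquad \widehat w(p,X,z)=\Pr_{\mathbf s}[z\in\mathcal Y(X(\mathbf s),p)].$$
We have shown that $\widehat w(p,X,z)\ge\gamma/4$. Expanding the square and applying (F2) gives
$$\mathbb E_{p,X}\sum_{z'}\big(\widehat w(p,X,z')-w(p,z')\big)^2=O(Nr^2/M).$$
For large $M$, discard a further $\gamma/2$ fraction of pairs $(p,X)$ so that $|\widehat w-w|\le\gamma/8$ for every transcript. On the remaining pairs, $w(p,z)\ge\gamma/8$, and therefore
$$\Pr_{y\sim\mathcal D_R}[y_p=z]\ge\frac{\gamma}{8N}=\frac{\gamma^2}{32}.$$
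The lemma holds with $\Lambda=32/\gamma^2$. No estimate depended on $|J|$ or $|\Gamma|$. ∎
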